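# A short probabilistic analysis of the greedy covering algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Kuzjurin's theorem on covers of a random $m\times n$ $(0,1)$-matrix whose entries independently equal 1 with probability $p$. The theorem assumes that $p$ is bounded away from 1, $mp>1$, $\ln\ln n=o(\ln mp)$ and $\ln m=o(np)$. It asserts that, with probability tending to 1, both the minimum cover and the greedy cover have size asymptotic to $-\ln(mp)/\ln(1-p)$. The proof rests on one observation: if ties are broken by index, erasing a row that is still uncovered does not change the choices made so far. No concentration inequality and no worst case estimate for the algorithm are needed. A separate short argument treats arbitrary tie-breaking.

## 1. Introduction

The set cover problem can be stated in terms of an $m\times n$ $(0,1)$-matrix $A=(a_{ij})$. Column $j$ *covers* row $i$ if $a_{ij}=1$, and a *cover* is a set of columns that together cover all rows. We write $C(A)$ for the least size of a cover, with $C(A)=\infty$ if $A$ has a zero row.

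The *gain* of a column is the number of still uncovered rows that it covers. The greedy algorithm repeatedly takes an unused column of largest gain. Except in Section 3, ties go to the smallest index. We write $G(A)$ for the size of the resulting cover, with $G(A)=\infty$ if there is none. Thus $C(A)\le G(A)$.

In the worst case the greedy cover is at most $1+\ln m$ times as large as a minimum one, by results of Johnson [5] and Lovász [8]. Random matrices behave much better. For independent entries and constant $p$, Vercellis [11] found the asymptotics of $C(A)$, and Telelis and Zissimopoulos [10] analysed an asymptotically optimal algorithm different from the greedy one. Kuzjurin [7] allowed $p$ to vary, determined $C(A)$ under the conditions in the abstract, and showed that the greedy algorithm attains this value asymptotically. Arpino, Dmitriev and Grometto [2] later obtained estimates up to constant factors in a range that includes smaller values of $mp$.

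The upper bound in [7] takes three steps. A Chernoff inequality shows that every row has $(1\pm\delta)np$ ones. A worst case estimate of Sapozhenko [9] for matrices with many ones in each row is then applied. Finally, $\delta$ is removed from the resulting logarithms.

In this paper all three steps are replaced by Lemma 1: a given row survives $t$ greedy steps with probability at most $(1-p)^t$. This is what one would get from $t$ columns fixed in advance, so the greedy algorithm becomes as easy to analyse as a fixed choice of columns.

The other ingredients are known. The lower bound is the first moment argument of [7], written without a distinction of cases. Taking $t$ columns and then paying one column for each remaining row is the classical alteration method [1, Theorem 1.2.2]. Glebov, Liebenau and Szabó [4, Proposition 1.2] used it for domination in random graphs. With fixed columns that method bounds $C(A)$, but it says nothing about $G(A)$.

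The closest result to Lemma 1 is due to Balkanski, Chatzitheodorou and Sentenac [3, Lemma 2]. For random columns with a prescribed number of ones, they show that $t$ greedy columns cover on average at least as many rows as $t$ fixed columns. Their proof interpolates through a sequence of hybrid algorithms. Lemma 1 is the counterpart for independent entries, and it is proved by leaving out one row. That device is familiar from leave-one-out estimates in learning theory, but we know of no earlier use of it for this problem.

## 2. The greedy algorithm on a random matrix

From now on the entries of $A$ are independent, and each equals 1 with probability $p$. It is convenient to let the algorithm run for all $n$ steps, even when all gains are zero. Let $j_1,\dots,j_n$ be the columns in the order chosen, and let $U_t$ be the set of rows not covered by $j_1,\dots,j_t$. If $A$ has no zero row, every step covers a new row until none is left. In that case

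$$G(A)\le t+|U_t|,\qquad 0\le t\le n. \tag{1}$$

**Lemma 1.** For every row $i$ and every integer $0\le t\le n$,

$$\mathbf P\{i\in U_t\}\le(1-p)^t .$$

**Proof.** Replace row $i$ by zeros, and let $j'_1,\dots,j'_n$ be the greedy order for the new matrix.

Suppose that $i\in U_t$. Then $j'_s=j_s$ for all $s\le t$, by induction on $s$. Indeed, if the earlier choices agree, the replacement increases no gain at step $s$, and it leaves the gain of $j_s$ unchanged because $a_{ij_s}=0$. So $j_s$ is still the first unused column of largest gain.

Hence $i\in U_t$ implies $a_{ij'_1}=\dots=a_{ij'_t}=0$. The $t$ distinct indices $j'_1,\dots,j'_t$ depend only on the other rows, so this last event has probability $(1-p)^t$. ∎

Put

$$L_0=-\frac{\ln mp}{\ln(1-p)},\qquad\text{so that}\qquad m(1-p)^{L_0}=\frac1p .$$

**Theorem 1** (Kuzjurin [7]). Let $m=m(n)$ and $p=p(n)$ satisfy $mp>1$ and $0<p<c$ for a constant $c<1$. Suppose that, as $n\to\infty$,

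$$\frac{\ln\ln n}{\ln mp}\to0, \tag{2}$$

$$\frac{\ln m}{np}\to0. \tag{3}$$

Then for every fixed $\varepsilon>0$

$$\mathbf P\{(1-\varepsilon)L_0\le C(A)\le G(A)\le(1+\varepsilon)L_0\}\to1 .$$

The condition $mp>1$ is tacit in [7]. Without it $L_0\le0$, and the conclusion is impossible.

**Proof of Theorem 1.** We may take $\varepsilon<1$ and $n$ large. By (2), $mp\to\infty$ and $\ln n=(mp)^{o(1)}$. From $p\le-\ln(1-p)\le p/(1-c)$ we get

$$(1-c)\ln mp\le pL_0\le\ln mp, \tag{4}$$

so $pL_0\to\infty$. By (3),

$$\mathbf P\{A\text{ has a zero row}\}\le m(1-p)^n\le e^{\ln m-np}\to0. \tag{5}$$

In particular $L_0<n$, because $m(1-p)^{L_0}>1$.

*Lower bound.* Let $l=\lfloor(1-\varepsilon)L_0\rfloor$. Then $m(1-p)^l\ge(mp)^\varepsilon/p$, and $l\le(\ln mp)/p$ by (4). Summing over all sets of $l$ columns gives

$$\mathbf P\{C(A)\le l\}\le n^l\bigl(1-(1-p)^l\bigr)^m\le\exp\Bigl\{\frac{\ln(mp)\,\ln n-(mp)^\varepsilon}{p}\Bigr\}\to0,$$

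since $\ln(mp)\,\ln n=(mp)^{o(1)}$.

*Upper bound.* Let $t=\lceil L_0\rceil$. Lemma 1 gives $\mathbf E|U_t|\le m(1-p)^t\le1/p$. By (1), the event $G(A)>(1+\varepsilon)L_0$ requires either a zero row or $|U_t|>\varepsilon L_0-1$. So (5) and Markov's inequality give

$$\mathbf P\{G(A)>(1+\varepsilon)L_0\}\le m(1-p)^n+\frac1{p(\varepsilon L_0-1)}\to0 .$$

This proves the theorem. ∎

In terms of approximation ratios, under the conditions of Theorem 1 the ratio $G(A)/C(A)$ tends to 1 in probability.

**Remark.** Condition (3) entered only through $m(1-p)^n\to0$, so Theorem 1 holds with this weaker condition in its place. It cannot be weakened further, because a cover exists with probability $(1-(1-p)^n)^m\le\exp\{-m(1-p)^n\}$.

## 3. Arbitrary tie-breaking

The proof of Theorem 1 is complete, and this section is only a supplement. Lemma 1 uses a fixed order of the columns to break ties, whereas the argument of [7] applies to every run of the algorithm. We recover that generality as well, again without a worst case estimate.

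We use one classical fact [6]: every median of a binomial variable $Y$ with parameters $u$ and $p$ lies between $\lfloor up\rfloor$ and $\lceil up\rceil$. In particular, $\mathbf P\{Y<\lfloor up\rfloor\}\le1/2$.

**Theorem 2.** Assume the conditions of Theorem 1, including (3). With probability tending to 1, every run of the greedy algorithm, however its ties are broken, gives a cover of size at most

$$L_0+1+2/p=(1+o(1))L_0 .$$

**Proof.** Let $t=\lceil L_0\rceil$. By (3) and (4), $t=o(n)$. For a set $I$ of columns, let $u(I)$ be the number of rows it leaves uncovered. Call $I$ *bad* if each column outside $I$ covers fewer than $\lfloor p\,u(I)\rfloor$ of these rows.

Given the columns in $I$, the gains of the other columns are independent binomial variables with parameters $u(I)$ and $p$. So $I$ is bad with probability at most $2^{|I|-n}$. The probability that some $I$ with $|I|\le t$ is bad is therefore at most

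$$\sum_{s\le t}\binom ns2^{s-n}\le4^t2^{-n}\sum_{s=0}^n\binom ns2^{-s}=4^t(3/4)^n\to0 .$$

Suppose that there is no such $I$ and no zero row. By (5), this holds with probability tending to 1. In any run we then have $|U_{s+1}|\le(1-p)|U_s|+1$ for $s<t$. Hence $|U_t|\le m(1-p)^t+1/p\le2/p$. Inequality (1) holds for every run, and it gives the stated bound. Finally, $1+2/p=o(L_0)$ by (4). ∎

## References

[1] N. Alon and J. H. Spencer, The Probabilistic Method, 3rd ed., Wiley, 2008.

[2] G. Arpino, D. Dmitriev and N. Grometto, Greedy heuristics and linear relaxations for the random hitting set problem, arXiv:2305.05565 (2023).

[3] E. Balkanski, J. Chatzitheodorou and F. Sentenac, On the average-case performance of greedy for maximum coverage, Proceedings of ICALP 2026; arXiv:2604.24884.

[4] R. Glebov, A. Liebenau and T. Szabó, On the concentration of the domination number of the random graph, arXiv:1209.3115 (2012).

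[5] D. S. Johnson, Approximation algorithms for combinatorial problems, J. Comput. System Sci. **9** (1974) 256–278.

[6] R. Kaas and J. M. Buhrman, Mean, median and mode in binomial distributions, Statistica Neerlandica **34** (1980) 13–18.

[7] N. N. Kuzjurin, Probabilistic analysis of the greedy algorithm, Proceedings of the Institute for System Programming **6** (2004).

[8] L. Lovász, On the ratio of optimal integral and fractional covers, Discrete Math. **13** (1975) 383–390.

[9] A. A. Sapozhenko, On the size of disjunctive normal forms obtained by the gradient algorithm (Russian), Discrete Analysis, Novosibirsk, 1972, no. 5, 111–116.

[10] O. A. Telelis and V. Zissimopoulos, Absolute $o(\log m)$ error in approximating random set covering: an average case analysis, Inform. Process. Lett. **94** (2005) 171–177.

[11] C. Vercellis, A probabilistic analysis of the set covering problem, Ann. Oper. Res. **1** (1984) 255–271.
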